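# Private Low-rank Factorization in the Spectral Norm: A Refutation and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Upadhyay (arXiv:1611.08954) states that a differentially private rank-$k$ factorization of an $m\times n$ matrix, with nearly optimal spectral error, can be computed from a turnstile stream in space nearly linear in $m+n$. We set out to simplify the proof. **The theorem is false, so we cannot prove it at full strength.** We give short proofs of two results in its place.

First, a multiplicative error of $\gamma$ requires $\Omega(mn/\gamma^2)$ space, even without privacy and with any additive error that is independent of the input. This holds for the dimension of a linear sketch and for the number of bits of an arbitrary one-pass algorithm.

Second, the claimed space, privacy and additive error can be attained if the benchmark $\|A-[A]_k\|_2$ is replaced by its maximum with $\|A-[A]_k\|_F/\sqrt\eta$, where $\eta$ is the parameter in the claimed space bound. The accuracy proof applies one regression lemma twice. For constant accuracy and privacy parameters, the sketch size is optimal up to a constant factor.

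## 1 Introduction

A data matrix may be too large to store, subject to insertions and deletions, and too sensitive to publish. Noisy linear sketches address all three difficulties, and they are known to give good private low-rank factorizations in the Frobenius norm [Upa18]. The main theorem of [Upa16] asserts the same for the spectral norm. However, known lower bounds for sketches [Woo14, LW16, KW23] point the other way. Two questions follow.

> **(i)** How much space does the guarantee stated in [Upa16] require?
>
> **(ii)** What can be guaranteed in the space that [Upa16] allows?

The stated guarantee requires $\Omega(mn)$ space. In the allowed space it can be met whenever the tail of the spectrum has small stable rank, which is a condition that the original proof uses without stating it (Appendix A).

### 1.1 Formal Problem Description

A *turnstile stream* is a sequence of updates $A_{ij}\leftarrow A_{ij}+x$ to an initially zero matrix $A\in\mathbb R^{m\times n}$. The stream does not depend on the algorithm's coins. We assume $m\ge n\ge k\ge1$. Let $[A]_k$ be the rank-$k$ truncated singular value decomposition (SVD), and put
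$$\Delta_k(A)=\|A-[A]_k\|_2,\qquad \tau_k(A)=\|A-[A]_k\|_F .$$

**Definition 1.** An algorithm $\mathfrak M$ is *$(\varepsilon,\delta)$-differentially private under $\mathsf{Priv}_1$* if $\Pr[\mathfrak M(A)\in\mathcal E]\le e^\varepsilon\Pr[\mathfrak M(A')\in\mathcal E]+\delta$ for every event $\mathcal E$ whenever $\|A-A'\|_F\le1$.

**Problem 1.** After one pass, privately output the SVD of a matrix $M_k$ of rank at most $k$ such that $\|A-M_k\|_2\le\gamma\Delta_k(A)+\zeta$ with probability at least $9/10$.

The theorem under examination is the following.

**Statement U** ([Upa16, Theorem 11]). Let $\alpha\in(0,1)$ be a constant and $\eta=\max\{k^2,1/\alpha\}$. The algorithm Spectral-LRF

1. uses $O\big((m\eta\alpha^{-1}+n\eta\alpha^{-3})\log(k/\alpha^2)\log(1/\delta)\big)$ space;
2. is $(\varepsilon,\delta)$-differentially private under $\mathsf{Priv}_1$;
3. satisfies, with probability at least $9/10$,
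$$\|A-M_k\|_2\le\frac{1+\alpha}{(1-\alpha)^2}\Delta_k(A)+O\Big(\frac{\sqrt m+\sqrt n+\alpha^{-2}}{(1-\alpha)^{3/2}\varepsilon}\sqrt{\log(1/\delta)}\Big).$$

Spectral-LRF accesses $A$ only through two sketches $A\Phi$ and $SA$, where $\Phi$ and $S$ are public random matrices. Item 1 counts the entries of these sketches. We call this count the *sketch size*.

### 1.2 Contributions of This Paper

**A lower bound.** Items 1 and 3 are incompatible, whichever algorithm is used.

**Theorem 2** (informal version of Theorem 6 and Corollary 10). *Problem 1 requires $\Omega(mn/\gamma^2)$ space for every $k$ and $\zeta$, even without privacy. Hence Statement U is false.*

**A corrected theorem.** The guarantee is restored by enlarging the benchmark.

**Theorem 3** (informal version of Theorem 11 and Corollary 15). *For $\varepsilon\le\ln(1/\delta)$, an efficient algorithm satisfies items 1 and 2 and, with probability at least $9/10$,*
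$$\|A-M_k\|_2\le(1+\alpha)\max\Big\{\Delta_k(A),\frac{\tau_k(A)}{\sqrt\eta}\Big\}+O\Big(\frac{\sqrt{m\log(1/\delta)}}{\varepsilon}\Big).$$
*In particular, it satisfies item 3 whenever $\tau_k(A)^2\le\eta\,\Delta_k(A)^2$.*

### 1.3 Applications of Our Results

**The trade-off between space and error.** When $n/\gamma^2\ge k+\log(1/\delta)$, the optimal sketch size for Problem 1 is $\Theta(mn/\gamma^2)$, with the additive error above (Corollary 16). For constant $k$ and $\delta$, the best multiplicative error of a sketch of size $\Theta(m)$ is therefore $\Theta(\sqrt n)$.

**Other statements in [Upa16].** The lower bound does not use privacy. It therefore also refutes the non-private Theorems 8 and 9 of that paper, and its Theorem 19, which concerns rank-one differences between neighbors.

### 1.4 Technical Overview

For the lower bound, we insert $\lambda W+G$, where $W$ and $G$ are Gaussian, and then delete all columns of $\lambda W$ except the $j$th. An accurate output must correlate with the surviving column $w_j$. The stream reveals this column only through $\lambda w_j+g_j$, so the output also correlates with $g_j$. This holds for all $n$ choices of $j$, and a small memory cannot carry so much correlation with $G$.

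For the upper bound, we estimate the error of least squares from a noisy Gaussian sketch. One application shows that the column space of the first sketch nearly contains the columns of $A$. Another shows that the second sketch recovers their coordinates in that space. The two errors have orthogonal ranges, so they combine in squares.

### 1.5 Comparison with Previous Works

The qualitative obstruction is not new. Tropp, Yurtsever, Udell and Cevher [TYUC17, §1.7.3], citing [Woo14], note that small sketches cannot give relative spectral error. The lower bound of Kacham and Woodruff [KW23] already conflicts with Statement U. Our proof is elementary and covers rectangular matrices, all $\gamma$, and nonlinear algorithms. We know of no earlier statement of the bound in this generality.

| Work | Task | Model | Lower bound |
|---|---|---|---|
| [LW16] | estimate the spectral norm within a factor $\gamma$, $m=n$ | linear sketch | $\Omega(n^2/\gamma^4)$ |
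| [KW23] | Problem 1, $\gamma=2$, $m=n$ | linear sketch, even with a constant number of adaptive rounds | $n^{2-o(1)}$ |
| [PX24] | top singular vector when $\sigma_1/\sigma_2\ge\gamma$ | mergeable summary | $\Omega(n^2/\gamma^4)$ |
| Theorem 6 | Problem 1 | linear sketch, or any one-pass algorithm | $\Omega(mn/\gamma^2)$ |

*Table 1. Space lower bounds. None assumes privacy.*

Our algorithm is assembled from known parts. It uses the two noisy sketches of [Upa16] with the reconstruction of [TYUC17], which goes back to [WLRT08, CW09]. The analysis follows the Gaussian conditioning method of Halko, Martinsson and Tropp [HMT11] and [TYUC17]. The latter also reports a noiseless spectral bound in its Remark 4.6.

Error bounds that mix $\Delta_k$ and $\tau_k$ appear in [HMT11] and in Cohen, Nelson and Woodruff [CNW16]. Ma, Stöger and Zhu [MSZ22] analyze two sketches of equal width under general noise, with additional dimension factors in the error.

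### 1.6 Related Works

Candès and Plan [CP11] proved minimax bounds for recovering a low-rank matrix from noisy linear measurements. Gribelyuk et al. [GLW+25] transfer lower bounds from real sketches to integer sketches.

Our hard input is a Gaussian, matrix-valued variant of the gap-$\ell_\infty$ problem [SS02, BJKS04]. Spikes hidden in Gaussian noise are also standard in sparse recovery [PW11]. Bounding a summed correlation from both sides is the fingerprinting method from differential privacy, as in [DSS+15].

## 2 Notation and Known Results

We write $\sigma_i(B)$ for the $i$th largest singular value, $B^\dagger$ for the pseudoinverse, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. We use Weyl's inequality $|\sigma_i(B)-\sigma_i(B')|\le\|B-B'\|_2$, the independence of uncorrelated jointly Gaussian variables, and two further facts.

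**Fact 4** ([HMT11, Propositions 10.1 and 10.2]). *Let $G$ be a $p\times q$ standard Gaussian matrix.*

*(a) For fixed $B$ and $B'$, $\ \mathbb E\|BGB'\|_2\le\|B\|_2\|B'\|_F+\|B\|_F\|B'\|_2$. In particular, $\mathbb E\|G\|_2\le\sqrt p+\sqrt q$.*

*(b) If $q\ge2$ and $p\ge q+2$, then $\mathbb E\|G^\dagger\|_2\le e\sqrt p/(p-q)$.*

**Fact 5** ([BLM13, §2.5]). *The maximum of $N$ centered Gaussian variables, each of variance at most $\sigma^2$, has expectation at most $\sigma\sqrt{2\ln N}$.*

## 3 A Space Lower Bound in the Turnstile Model

We give the algorithm free access to its coins $\omega$ and consider two models.

* An *$s$-bit algorithm* has at most $2^s$ memory states between updates.
* A *linear sketch of size $s$* outputs a measurable function of $\omega$ and $L_\omega(A)$, where $L_\omega:\mathbb R^{m\times n}\to\mathbb R^s$ is linear. Any added noise is part of $\omega$.

**Theorem 6.** *Let $\gamma\ge1$ and $\theta,\zeta\ge0$. Suppose that, on every stream, an $s$-bit algorithm or a linear sketch of size $s$ outputs with probability at least $9/10$ a matrix $M$, of any rank, with*
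$$\|A-M\|_2\le\gamma\Delta_k(A)+\theta\tau_k(A)+\zeta .$$
*Then $s\ge mn/(8\lambda^2)$, where $\lambda=100(\gamma+\theta\sqrt n)$.*

*Proof.* By multiplying the updates by $1+\zeta$ and dividing the output by the same number, we may assume $\zeta\le1$.

Let $W,G$ be independent $m\times n$ standard Gaussian matrices with columns $w_j,g_j$. For $1\le j\le n$, *stream $j$* has two phases. It first inserts $H=\lambda W+G$, entry by entry in a fixed order. It then subtracts $\lambda w_i$ from column $i$ for each $i\ne j$. The final matrix is
$$A_j=G+\lambda w_je_j^{\mathsf T}.$$
Run all $n$ streams with the same coins $\omega$, and call the outputs $M_j$. Let $u_j$ be the unit vector in the direction of $M_je_j$, or a fixed unit vector if $M_je_j=0$. Three lemmas complete the proof.

**Lemma 7.** $\mathbb E\langle u_j,w_j\rangle\ge\sqrt m/2$.

*Proof.* Since $A_j-G$ has rank at most one, $\Delta_k(A_j)\le\|G\|_2$ and $\tau_k(A_j)\le\|G\|_F$. So when the algorithm succeeds,
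$$\|M_je_j-\lambda w_j\|\le\|M_j-A_j\|_2+\|g_j\|\le d:=(\gamma+1)\|G\|_2+\theta\|G\|_F+1,$$
and therefore
$$\lambda\langle u_j,w_j\rangle\ge\|M_je_j\|-d\ge\lambda\|w_j\|-2d.$$
When it fails, we still have $\langle u_j,w_j\rangle\ge-\|w_j\|$. For each fixed $(W,G)$ it fails with probability at most $1/10$. Hence
$$\mathbb E\langle u_j,w_j\rangle\ge0.8\,\mathbb E\|w_j\|-2\,\mathbb Ed/\lambda .$$
Here $\mathbb E\|w_j\|\ge\mathbb E\|w_j\|_1/\sqrt m=\sqrt{2m/\pi}$. By Fact 4(a),
$$\mathbb Ed\le2(\gamma+1)\sqrt m+\theta\sqrt{mn}+1\le\lambda\sqrt m/20.$$
This gives $\mathbb E\langle u_j,w_j\rangle\ge0.53\sqrt m$. ∎

**Lemma 8.** $\mathbb E\langle u_j,w_j\rangle=\lambda\,\mathbb E\langle u_j,g_j\rangle$.

*Proof.* The centered Gaussian vector $w_j-\lambda g_j$ is uncorrelated with $\lambda w_j+g_j$. It is therefore independent of the triple $(H,(w_i)_{i\ne j},\omega)$. This triple determines $u_j$, so $\mathbb E\langle u_j,w_j-\lambda g_j\rangle=0$. ∎

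**Lemma 9.** $\sum_j\mathbb E\langle u_j,g_j\rangle\le\sqrt{2ns}$.

*Proof.* Let $Q$ have columns $u_1,\dots,u_n$. Then $\|Q\|_F=\sqrt n$, and the sum equals $\mathbb E\langle Q,G\rangle$. Condition on $W$ and $\omega$, which leaves $G$ standard Gaussian.

For an $s$-bit algorithm, $Q$ is now determined by the memory state after the common first phase. It thus ranges over at most $2^s$ fixed matrices, and Fact 5 gives $\mathbb E\langle Q,G\rangle\le\sqrt{2ns\ln2}$.

For a linear sketch, let $\Pi$ be the orthogonal projection of $\mathbb R^{m\times n}$ onto $(\ker L_\omega)^\perp$, a space of dimension at most $s$. Now $Q$ is determined by $\Pi G$, which is independent of $G-\Pi G$. Hence
$$\mathbb E\langle Q,G\rangle=\mathbb E\langle Q,\Pi G\rangle\le\sqrt n\;\mathbb E\|\Pi G\|_F\le\sqrt{ns}.\qquad∎$$

Together the lemmas give $n\sqrt m/2\le\lambda\sqrt{2ns}$, which proves Theorem 6. ∎

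**Remark 1** (integer updates). The bound on bits holds even if the algorithm need only handle integer updates of magnitude polynomial in $m,\gamma,\theta,\zeta$. Clip each update of stream $j$ to magnitude $200\lambda\sqrt{mn}$, multiply it by $K=\zeta+(\gamma+\theta+1)\sqrt{mn}$, and round to the nearest integer. Divide the output by $K$.

Lemmas 8 and 9 are unaffected. Rounding moves $A_j$ by at most $\sqrt{mn}/K$ in Frobenius norm, so the same $d$ works in Lemma 7 when nothing is clipped. By Chebyshev's inequality and a union bound, some update is clipped with probability at most $10^{-4}$. By Cauchy–Schwarz, this lowers the estimate $0.53\sqrt m$ by at most $0.02\sqrt m$.

**Corollary 10.** *Statement U is false, for every choice of the distributions of $\Phi$ and $S$ and of the constants in the $O(\cdot)$ terms.*

*Proof.* Take $m=n$, $k=1$, $\alpha=1/2$, $\varepsilon=1$ and $\delta=n^{-3}$. Then Spectral-LRF is a linear sketch of size $O(n\log n)$. Item 3 is the hypothesis of Theorem 6 with $\gamma=6$ and $\theta=0$, so it requires size $\Omega(n^2)$. This is a contradiction for large $n$. ∎

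The same parameters refute Theorems 8, 9 and 19 of [Upa16]. Each claims a constant $\gamma$ from a sketch of size $n\operatorname{polylog}n$. For Theorem 19, first discard the padding columns of the output.

## 4 A Differentially Private Algorithm in the Turnstile Model

Let $\varepsilon>0$ and $0<\delta\le1/2$, and put
$$\ell=\ln(3/\delta),\qquad\rho=5\sqrt{\ell+\varepsilon}\,/\varepsilon .$$
The algorithm in Figure 1 has integer parameters $r\ge\max\{k,\ell\}$ and $v\ge8r$.

> **Initialization.** Set $t=4r$. Independently draw public matrices $\Phi\sim\mathcal N(0,1/t)^{n\times t}$ and $S\sim\mathcal N(0,1/v)^{v\times m}$, and secret matrices $N_1\sim\mathcal N(0,\rho^2)^{m\times t}$ and $N_2\sim\mathcal N(0,\rho^2)^{v\times n}$.
>
> **Updates.** Maintain $Y=A\Phi+N_1$ and $Z=SA+N_2$.
>
> **Factorization.**
> 1. From $Y$, compute $U\in\mathbb R^{m\times t}$ with orthonormal columns whose span contains the columns of $Y$.
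> 2. Compute $X=(SU)^\dagger Z$ and an SVD $[X]_k=U'\Sigma'V'^{\mathsf T}$.
> 3. Output $(UU',\Sigma',V')$, which is an SVD of $M_k=U[X]_k$.
>
> **Small inputs.** If $t>n$, instead maintain $A+N$ with $N\sim\mathcal N(0,\rho^2)^{m\times n}$, and output an SVD of $M_k=[A+N]_k$.

*Figure 1. Private factorization from two Gaussian sketches.*

**Theorem 11.** *There is an absolute constant $C\ge1$ such that the algorithm in Figure 1 runs in polynomial time and*

1. *has sketch size at most $4mr+nv$;*
2. *is $(\varepsilon,\delta)$-differentially private under $\mathsf{Priv}_1$;*
3. *satisfies, for every $A$, with probability at least $9/10$,*
$$\|A-M_k\|_2\le\sqrt{\Delta_k(A)^2+\frac{C^2\tau_r(A)^2}{r}}+\frac{C\tau_r(A)}{\sqrt v}+C\rho\sqrt m .$$

*Proof.* The size and running time can be read from Figure 1. Lemma 12 is the regression estimate, Lemma 13 derives item 3 from it, and Lemma 14 proves item 2.

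**Lemma 12.** *Fix $B\in\mathbb R^{a\times b}$ and a matrix $Q\in\mathbb R^{a\times q}$ with orthonormal columns. Put $E=(I-QQ^{\mathsf T})B$. Let $p\ge2q\ge4$, and let $S\sim\mathcal N(0,1/p)^{p\times a}$ and $N\sim\mathcal N(0,\rho^2)^{p\times b}$ be independent. Then*
$$\mathbb E\big\|(SQ)^\dagger(SB+N)-Q^{\mathsf T}B\big\|_2\le6\Big[\frac{\|E\|_F+\sqrt q\,\|E\|_2}{\sqrt p}+\rho\big(\sqrt b+\sqrt q\big)\Big].$$

*Proof.* Almost surely $(SQ)^\dagger SQ=I$, so the matrix on the left equals $(SQ)^\dagger SE+(SQ)^\dagger N$. Since $Q^{\mathsf T}E=0$, the matrices $SQ$, $SE$ and $N$ are independent.

Condition on $SQ$ and apply Fact 4(a) to both terms, using $\|(SQ)^\dagger\|_F\le\sqrt q\,\|(SQ)^\dagger\|_2$. The conditional expectation is at most $\|(SQ)^\dagger\|_2$ times the bracket. Finally, Fact 4(b) gives $\mathbb E\|(SQ)^\dagger\|_2\le ep/(p-q)\le6$. ∎

**Lemma 13.** *Item 3 holds.*

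*Proof.* Write $\Delta=\Delta_k(A)$ and $\tau=\tau_r(A)$. If $t>n$, Weyl's inequality gives $\|A-M_k\|_2\le\Delta+2\|N\|_2$. Since $\mathbb E\|N\|_2\le2\rho\sqrt m$, Markov's inequality settles this case. Now assume $t\le n$.

*The first sketch.* Let $V$ consist of the top $2r$ right singular vectors of $A$, and put $F=A(I-VV^{\mathsf T})$. Then $\|F\|_F\le\tau$ and $\|F\|_2=\sigma_{2r+1}(A)\le\tau/\sqrt r$. Define
$$\xi_0=\|Y(V^{\mathsf T}\Phi)^\dagger-AV\|_2,\qquad \xi_1=\xi_0+\tau/\sqrt r .$$
Apply Lemma 12 to $(B,Q,S,N)=(A^{\mathsf T},V,\Phi^{\mathsf T},N_1^{\mathsf T})$, with $q=2r$, $p=4r$ and $E=F^{\mathsf T}$. It bounds $\mathbb E\xi_0$ and yields
$$\mathbb E\xi_1\le9\tau/\sqrt r+12\rho\sqrt m.\tag{1}$$
Because $(I-UU^{\mathsf T})Y=0$, we have $\|(I-UU^{\mathsf T})AV\|_2\le\xi_0$, and this matrix has rank at most $2r$. Put $R=(I-UU^{\mathsf T})A$. Splitting $A=AVV^{\mathsf T}+F$ gives
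$$\|R\|_2\le\xi_1,\qquad\|R\|_F\le\sqrt{2r}\,\xi_0+\tau\le\sqrt{2r}\,\xi_1.\tag{2}$$

*The second sketch.* Let $\xi_2=\|X-U^{\mathsf T}A\|_2$. Condition on $\Phi$ and $N_1$, and apply Lemma 12 to $(A,U,S,N_2)$, with $q=4r$, $p=v$ and $E=R$. Using (2), then (1) and $v\ge8r$, we get
$$\mathbb E\xi_2\le21\sqrt{r/v}\;\mathbb E\xi_1+12\rho\sqrt m\le189\,\tau/\sqrt v+102\rho\sqrt m.\tag{3}$$

*Truncation.* By Weyl's inequality, $\sigma_{k+1}(X)\le\sigma_{k+1}(U^{\mathsf T}A)+\xi_2\le\Delta+\xi_2$. Thus $\|U^{\mathsf T}A-[X]_k\|_2\le\Delta+2\xi_2$. The two terms of
$$A-M_k=R+U\big(U^{\mathsf T}A-[X]_k\big)$$
have orthogonal column spaces, so
$$\|A-M_k\|_2\le\sqrt{\xi_1^2+(\Delta+2\xi_2)^2}\le\sqrt{\Delta^2+\xi_1^2}+2\xi_2.\tag{4}$$
By Markov's inequality, with probability at least $9/10$ both $\xi_1$ and $\xi_2$ are at most $20$ times their expectations. Substituting (1) and (3) into (4) proves item 3, for example with $C=8000$. ∎

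**Lemma 14.** *Releasing $(\Phi,S,Y,Z)$, or $A+N$ when $t>n$, is $(\varepsilon,\delta)$-differentially private.*

*Proof.* This is the usual analysis of the Gaussian mechanism [DKM+06], with a random sensitivity. Fix $D=A-A'$ with $\|D\|_F\le1$. By rotation invariance, $t\|D\Phi\|_F^2=\sum_i\sigma_i(D)^2\chi_i$, where each $\chi_i$ is chi-squared with $t$ degrees of freedom. Convexity gives $\mathbb E\exp(t\|D\Phi\|_F^2/4)\le\mathbb Ee^{\chi_1/4}=2^{t/2}$. Hence
$$\Pr\big[\|D\Phi\|_F^2>4\big]\le2^{t/2}e^{-t}\le e^{-\ell}=\delta/3 .$$
The same argument applies to $SD$. So $\mu^2:=(\|D\Phi\|_F^2+\|SD\|_F^2)/\rho^2$ is at most $8/\rho^2$, except with probability $2\delta/3$.

On input $A$, the log-likelihood ratio of the release under $A$ and under $A'$ is distributed as $\mu^2/2+\mu g$, where $g$ is standard normal given $\Phi$ and $S$. Also $\Pr[g>\sqrt{2\ell}]\le\delta/3$. Outside an event of probability $\delta$, the log-likelihood ratio is therefore at most
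$$4/\rho^2+4\sqrt\ell/\rho\le4\varepsilon/25+4\varepsilon/5<\varepsilon .$$
This implies the inequality in Definition 1. For $A+N$, use $\mu=\|D\|_F/\rho$. ∎

The output is a function of this release, so item 2 holds. This proves Theorem 11. ∎

**Corollary 15** (the corrected theorem). *Let $\alpha\in(0,1)$, $\eta\ge k$ and $\varepsilon\le\ln(1/\delta)$. There is an $(\varepsilon,\delta)$-differentially private algorithm under $\mathsf{Priv}_1$ with sketch size $O\big((m+n/\alpha)(\eta/\alpha+\log(1/\delta))\big)$ such that, with probability at least $9/10$,*
$$\|A-M_k\|_2\le(1+\alpha)\max\Big\{\Delta_k(A),\frac{\tau_k(A)}{\sqrt\eta}\Big\}+O\Big(\frac{\sqrt{m\log(1/\delta)}}\varepsilon\Big).$$
*Every linear sketch with this accuracy has size $\Omega(m\min\{\eta,n\})$.*

*Proof.* Take $r=\lceil C^2\eta/\alpha+\ell\rceil$ and $v=\lceil8r/\alpha\rceil$. Let $\Lambda$ be the maximum in the statement, so that $\tau_r(A)\le\sqrt\eta\,\Lambda$. The first two terms in item 3 of Theorem 11 sum to at most $(\sqrt{1+\alpha}+\alpha/\sqrt8)\Lambda\le(1+\alpha)\Lambda$. Also $\rho=O(\sqrt{\log(1/\delta)}/\varepsilon)$. The lower bound is Theorem 6 with $\gamma=2$ and $\theta=2/\sqrt\eta$. ∎

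For $\eta=\max\{k^2,1/\alpha\}$, this sketch size is within item 1 of Statement U, reading its logarithms as at least $1$. Storing the dense public matrices explicitly raises the total to $O(mv)$ real numbers, a further factor of $O(1/\alpha)$. Our upper bounds assume exact arithmetic.

**Corollary 16.** *For every $\gamma\ge1$, Problem 1 can be solved with $\zeta=O(\rho\sqrt m)$ using $O\big(m(k+\log(1/\delta)+n/\gamma^2)\big)$ real numbers, including the public matrices. Every linear sketch that solves it has size $\Omega(mn/\gamma^2)$.*

*Proof.* Take $r=\lceil k+\ell+16C^2n/\gamma^2\rceil$ and $v=8r$. If $\gamma<2$, then $t>n$, and the first paragraph of the proof of Lemma 13 gives multiplicative error $1$. Otherwise, since $\tau_r(A)\le\sqrt n\,\Delta_k(A)$, the multiplicative error is at most $1+2C\sqrt{n/r}\le1+\gamma/2\le\gamma$. The lower bound is Theorem 6 with $\theta=0$. ∎

## Appendix A. Where the Original Proof Fails

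**The residual is treated as having rank $k$.** In the argument for Claim 13 of [Upa16], the bound on $\|\mathbf C\|_2$ ends with the step
$$\|A^{\mathsf T}-[V]_k\widehat X\|_F/\sqrt k\le\|A^{\mathsf T}-[V]_k\widehat X\|_2 .$$
This is guaranteed for a residual of rank at most $k$, but the rank here can be $n-k$. For the minimizer $\widehat X=[V]_k^{\mathsf T}A^{\mathsf T}$, the step reads $\tau_k(A)^2\le k\Delta_k(A)^2$. It fails for $A=I_n$ whenever $n>2k$. Since $\eta\ge k$, Corollary 15 attains the claimed accuracy on every matrix for which this step is valid.

**The sketching matrix is treated as having norm near $1$.** The proof of Claim 14 uses $\|SE\|_2\le(1+\alpha^2)\|E\|_2$ for a residual $E$ of unrestricted rank. A $v\times m$ matrix whose columns have about unit length satisfies $\|S\|_2\ge\|S\|_F/\sqrt v\approx\sqrt{m/v}$, so the Johnson–Lindenstrauss property does not give this inequality.

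Both steps drop the Frobenius-norm term that appears as $\|E\|_F/\sqrt p$ in Lemma 12. Theorem 6 shows that no other algorithm or analysis can remove it.
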